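# Limits of Exact Banzhaf- and Shapley-Based Data Valuation Beyond $k$-Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Banzhaf and Shapley values measure what each training point contributes to a model, but efficient exact algorithms are known for few learners other than $k$-nearest neighbors ($k$NN). Wang, Mittal and Jia asked whether more complex learners, such as neural networks, can be *modified* so that their exact values become efficiently computable. We show that in general they cannot. If one-way functions exist, there is a polynomial-time classifier for which exact Banzhaf values remain intractable after *every* modification that moves its label probabilities by at most $0.49$. The same holds for Shapley values once a data owner may hold two points. The latter is tight: with one point per owner, every classifier has an arbitrarily small modification with tractable Shapley values. We also prove a barrier for modifications that preserve only accuracy. A learner whose values can be computed by counting coalitions, as for $k$NN, can be made tolerant to label noise, so it cannot learn parities unless learning parity with noise is easy. Finally, we show that least squares trained by one pass of stochastic gradient descent needs no modification: all $n$ exact Banzhaf values take $O((n+n_{\rm test})d^2)$ operations in dimension $d$.

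## 1 Introduction

Data valuation scores training points by their effect on a learned model. The scores guide data cleaning and acquisition, and they determine payments to data owners. The standard approach treats the data as players in a cooperative game, in which a coalition is worth the test performance of the model trained on it. Each player then receives its Shapley value [8, 11] or its Banzhaf value [25].

Both values average over exponentially many coalitions. For $k$NN the average can nevertheless be computed exactly. Jia et al. [11] showed this for unweighted Shapley values, Wang, Mittal and Jia [26] for weighted ones, and Zhang et al. [28] for Banzhaf values. As Zhang et al. observe, comparable algorithms for other learners are rare, and $k$NN is often valued as a proxy for the model of interest. Wang, Mittal and Jia therefore close their paper with a question: *can more complicated learners, such as neural networks, be modified so that their exact values are efficiently computable?*

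Known hardness results [6, 17, 28] do not answer it. They read a #P-hard count from the low-order digits of a value, and a small change of the learner overwrites those digits. Modifications do help in practice: weighted $k$NN is #P-hard, yet it becomes tractable once its weights are rounded. A negative answer must exclude all modifications at once, including those designed to make valuation easy.

In this paper we prove such impossibility results, to our knowledge the first. The question leaves "modification" undefined, so we consider two readings. The modified learner must either keep roughly the same *predictions*, or merely remain *accurate*. Our contributions are the following.

- **Main result (Theorem 5).** If one-way functions exist, there is a polynomial-time classifier none of whose $\varepsilon$-modifications, for any constant $\varepsilon<1/2$, has efficiently computable exact Banzhaf values. The same is true of Shapley values when each owner holds at most two points. The classifier can be realized as a ReLU network trained by one gradient step.

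- **Tightness (Theorem 6).** If each owner holds one point, every classifier has an $\varepsilon$-modification whose exact Shapley values take time polynomial in the data size and $1/\varepsilon$. Hence some classifier has tractable Shapley values, while Banzhaf values are intractable for it and for all nearby classifiers.

- **A barrier from accuracy alone (Theorem 8).** A counting algorithm for the values of a learner makes that learner tolerant to label noise. Thus, if learning parity with noise is hard, *no* learner for noise-free parities has a counting algorithm. For learners that ignore repeated points, Banzhaf or Shapley values alone are intractable.

- **An exact algorithm for a trained model (Theorem 11).** For least squares trained by one pass of stochastic gradient descent (SGD), we compute all exact Banzhaf values with a number of operations linear in the number of points, and all exact Shapley values with a quadratic number. Kernel models take polynomial time.

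The main result rests on a Fourier argument. A bounded modification has bounded Fourier energy, so it cannot hide all of the exponentially many small Fourier coefficients of our classifier. These coefficients encode preimages of a one-way function. Exact Banzhaf values reveal them, because exactness lets us extrapolate to datasets containing an *imaginary* number of copies of each point.

The classifier of Theorem 5 is built for the proof. The theorem rules out a general method of modification, but not methods for particular learners, as Theorem 11 illustrates. All our results are theoretical.

Section 2 fixes the definitions, and Sections 3–6 present the four results in turn. Section 7 reviews earlier work and Section 8 concludes. Omitted proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Banzhaf and Shapley values

Let $D$ be a list of $n$ players, and let $v$ assign a real number to each coalition $S\subseteq D$. We do not assume $v(\emptyset)=0$. A *$p$-random* coalition contains each player independently with probability $p$. The *$p$-Banzhaf value* of player $i$ is
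$$\beta_i^p(D)=\mathbb E\,[v(S\cup\{i\})-v(S\setminus\{i\})],$$
where $S$ is $p$-random. A probability measure $\mu$ on $(0,1]$ defines the *semivalue* $\phi_i(D)=\int\beta_i^p(D)\,d\mu(p)$ [7]. Two families are used in data valuation.

- Point masses give the weighted Banzhaf values [16]. The Banzhaf value is the case $p=1/2$.
- Densities proportional to $(1-p)^{\alpha_1-1}p^{\alpha_2-1}$ give the Beta Shapley values [15]. We take $\alpha_1,\alpha_2$ to be fixed positive integers. The Shapley value is the case $\alpha_1=\alpha_2=1$.

Let $Z_p(D)$ be the expectation of $v$ on a $p$-random coalition of $D$. The *potential* [5, 10] is
$$\Phi(D)=\int\frac{Z_p(D)-v(\emptyset)}{p}\,d\mu(p).$$
Conditioning on player $i$ gives $Z_p(D)-Z_p(D\setminus\{i\})=p\,\beta_i^p(D)$. This proves the following standard fact, where $D_{\le i}$ denotes the first $i$ players.

**Lemma 1.** *We have $\phi_i(D)=\Phi(D)-\Phi(D\setminus\{i\})$, and hence $\Phi(D)=\sum_{i=1}^n\phi_i(D_{\le i})$.*

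### 2.2 Values for a learner

A dataset is a finite list of labeled points, with repetitions allowed. A *learner* $A$ maps a dataset $S$ and a test input $x$ to a rational probability vector $A(S,x)$ on a finite label set $\mathcal Y$. This covers both hard and soft labels. Any training seed is fixed. For a test point $(x,y)$, the utility of $S$ is the probability of the correct label,
$$v(S)=A(S,x)[y].$$
Values for a test set are averages of the values for its points.

By default the players are the points. More generally they may be *owners*, who hold disjoint consecutive blocks of the dataset [11]. A coalition trains on its own points, in their original order.

A learner $A'$ is an *$\varepsilon$-modification* of $A$ if $A'(S,x)$ and $A(S,x)$ are within total variation distance $\varepsilon$ for all $S$ and $x$. No other relation between them is required.

A value is *tractable* for a learner if a polynomial-time algorithm computes it exactly, for every dataset, player and test point. We allow both the learner and this algorithm polynomial advice, such as a fixed random seed. This only strengthens the lower bounds.

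### 2.3 Hardness assumptions

A polynomial-time function $f:\{0,1\}^d\to\{0,1\}^d$ is *one-way* if every family of polynomial-size circuits finds a preimage of $f(b)$, for uniform $b$, with probability $d^{-\omega(1)}$. Requiring equal input and output lengths loses no generality.

In *learning parity with noise* (LPN), one must find $s\in\mathbb F_2^d$ from examples $(x,(-1)^{s\cdot x})$ with uniform $x$, whose labels are flipped independently with probability $(1-\gamma)/2$. No polynomial-time algorithm is known, even with advice and for constant $\gamma\in(0,1)$; see [4].

We use the **Goldreich–Levin theorem** [9] in the following form. Suppose a randomized oracle, on uniform $t\in\mathbb F_2^d$, returns $(-1)^{t\cdot b}$ with probability at least $1/2+\tau$. Then in time $\mathrm{poly}(d,1/\tau)$ one can compute a list that contains $b$ with probability at least $1/2$.

## 3 Hardness of exact valuation for every modification

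We first define the hard learner. We then turn exact Banzhaf values into Fourier coefficients, and these into preimages. Finally, we transfer the result to Shapley values.

### 3.1 The hard learner

Let $f$ be one-way and let $\mathcal Y=\{+1,-1\}$. The test input encodes a matrix $H\in\mathbb F_2^{r\times d}$ with $2\le r\le d+2$. Put
$$g(b)=(f(b),Hb),\qquad N=2d+r,\qquad M=N^{18}.$$
Define $F:\{0,1\}^N\to\{\pm1\}$ by
$$F(y,b)=(-1)^{y\cdot g(b)},\qquad y\in\{0,1\}^{d+r},\ b\in\{0,1\}^d .$$
For an integer $k$ let $\mathrm{bit}(k)=\lfloor k/M\rfloor\bmod 2$. For $\mathbf k=(k_1,\dots,k_N)$ let
$$u(\mathbf k)=F(\mathrm{bit}(k_1),\dots,\mathrm{bit}(k_N)).$$

Let $z^{(l)}$ be the point with feature $l$ and label $+1$. The learner $A$ counts the number $k_l$ of copies of $z^{(l)}$ in its training set, for $l=0,\dots,N$, and predicts
$$(-1)^{k_0}\,u(\mathbf k).\tag{1}$$

**Remark 1.** Consider a network with trainable weights $\theta_0,\dots,\theta_N$ that outputs $\theta_l$ on $z^{(l)}$. From $\theta=0$, one unit gradient step on the summed loss $\frac12(\text{output}-1)^2$ gives $\theta_l=k_l$. On the test input, frozen ReLU layers of polynomial size can evaluate (1) for all counts up to $N^{40}$. The proof uses no larger counts, so it applies to this network.

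Now let $A'$ be an $\varepsilon$-modification of $A$, and put $c=1-2\varepsilon>0$. We use only datasets sorted by $l$, so a coalition's training set is determined by $(k_0,\mathbf k)$. Let $w(k_0,\mathbf k)$ be the expected label predicted by $A'$. With test label $+1$ we have $w=2v-1$, and
$$|w|\le1,\qquad (-1)^{k_0}\,w(k_0,\mathbf k)\,u(\mathbf k)\ge c.\tag{2}$$

Call a function $h:\mathbb N^N\to[-1,1]$ *faithful* if $h(\mathbf k)u(\mathbf k)\ge c$ for all $\mathbf k$. For $\mathbf a\in\mathbb N^N$, write
$$Z^h_p(\mathbf a)=\mathbb E\,h(\mathbf k),\qquad k_l\sim\mathrm{Bin}(a_l,p)\ \text{independently}.$$
By (2), $h=w(0,\cdot)$ is faithful. By Lemma 1, the $p$-Banzhaf values of $A'$ give us $Z_p^h(\mathbf a)$: use the dataset with $a_l$ copies of $z^{(l)}$. We show that access to $Z^h_p$, for *any* faithful $h$, suffices to invert $f$.

### 3.2 From Banzhaf values to Fourier coefficients

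Fix a rational $p\in(0,1)$ with denominator $p_0$. Constants below may depend on $p$ and $c$, and $N$ is large. Let
$$a=2p_0M^2N^2,\qquad J=\{0\}\cup\{j\text{ odd}:|j|\le N^3\},\qquad e_j(k)=e^{\mathrm i\pi jk/M}.$$
For $\mathbf j\in J^N$ put $e_{\mathbf j}(\mathbf k)=\prod_l e_{j_l}(k_l)$ and
$$\hat h(\mathbf j)=\mathbb E\,[h(\mathbf k)e_{\mathbf j}(\mathbf k)],\qquad \mathbf k\sim\mathrm{Bin}(a,p)^N.$$

Adding $z$ copies of a point tilts the distribution of its count $k$ by a factor roughly proportional to $e^{zk/((1-p)a)}$. For imaginary $z$ this factor is a Fourier character. We therefore evaluate $Z_p^h$ at integer points on the line through $(a,\dots,a)$ in direction $\mathbf j$, and extrapolate to an imaginary point of that line.

**Lemma 2.** *Let $h:\mathbb N^N\to[-1,1]$. Given an oracle for $Z_p^h$ on $\{0,\dots,2a\}^N$, a deterministic $\mathrm{poly}(N)$-time algorithm maps each $\mathbf j\in J^N$ to a complex number $\xi_{\mathbf j}$ such that*
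$$\sum_{\mathbf j\in J^N}|\xi_{\mathbf j}-\hat h(\mathbf j)|^2=O(N^{-3}).$$

The bound is on the total error over exponentially many frequencies. We need this strength because each coefficient of interest is exponentially small.

### 3.3 From Fourier coefficients to preimages

Suppose for a moment that $g$ is injective. The Fourier coefficient of $F$ at the frequency $(g(b),t)$ is then $2^{-d}(-1)^{t\cdot b}$, and all other coefficients vanish. A faithful function is correlated with $F$ and has energy at most one. Its coefficients must therefore predict the sign $(-1)^{t\cdot b}$ from $(g(b),t)$, and the Goldreich–Levin theorem recovers $b$. In general, a suitable $H$ makes $g$ injective on a large enough set.

**Lemma 3.** *For every large $d$ there is a matrix $H$ with the following property. Given $H$ and an oracle for $Z^h_p$ on $\{0,\dots,2a\}^N$, for any faithful $h$, a randomized $\mathrm{poly}(d)$-time algorithm inverts $f$ with probability $\Omega(d^{-2})$.*

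### 3.4 Shapley values of owners with two points

A Shapley value mixes all probabilities $p$. To isolate one of them, we compare owners holding one copy of $z^{(0)}$ with owners holding two copies. The comparison takes a high-order finite difference in $k_0$, which would normally destroy the signal. The factor $(-1)^{k_0}$ in (1) turns this difference into an average. Let $T=2aN$ and
$$\bar w(\mathbf k)=4^{-T}\sum_{k_0=0}^{2T}(-1)^{k_0}\binom{2T}{k_0}w(k_0,\mathbf k).$$
By (2), $\bar w$ is faithful.

**Lemma 4.** *Fix a Beta Shapley value. Given an oracle for this value under $A'$, for owners of at most two points, one can compute $Z^{\bar w}_{1/2}$ on $\{0,\dots,2a\}^N$ in time $\mathrm{poly}(N)$.*

Applying Lemma 3 to $w(0,\cdot)$ and to $\bar w$, with $H$ as advice, gives our main result.

**Theorem 5 (No tractable modification).** *If one-way functions exist, there is a deterministic polynomial-time binary classifier $A$ such that, for every constant $\varepsilon<1/2$ and every $\varepsilon$-modification $A'$ of $A$:*

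1. *For each fixed rational $p\in(0,1)$, the $p$-Banzhaf value of individual points is not tractable for $A'$. In particular, the Banzhaf value is not.*
2. *For owners of at most two points, no Beta Shapley value is tractable for $A'$. In particular, the Shapley value is not.*

## 4 A tractable modification for Shapley values of single points

We now show that the second part of Theorem 5 fails for owners of one point. The reason is that a game can be recovered from its Beta Shapley potential by a local operator of polynomial norm. Define
$$(Lh)(S)=\sum_{i\in S}\big(h(S)-h(S\setminus\{i\})\big),\qquad P(k)=\prod_{j=0}^{\alpha_1-1}\frac{k+\alpha_2-1+j}{\alpha_2+j}.$$
The games $S\mapsto\mathbf 1[U\subseteq S]$ with $U\ne\emptyset$ form a basis of the games that vanish at $\emptyset$. On such a game, $L$ multiplies by $|U|$, and taking the potential multiplies by $\int p^{|U|-1}d\mu=1/P(|U|)$. So $P(L)$ is the inverse of the potential map. For the Shapley value, $P(L)=L$.

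Let $\Phi(S,x)\in\mathbb R^{\mathcal Y}$ be the potential of the vector-valued game $A(\cdot,x)$. We estimate it by sampling with a fixed seed, and define a new learner from the estimate $\hat\Phi$:
$$A'(S,x)=(1-\varepsilon)\big(A(\emptyset,x)+P(L)\hat\Phi(S,x)\big)+\frac{\varepsilon}{|\mathcal Y|}\mathbf 1.\tag{3}$$
Its potential is exactly $(1-\varepsilon)\hat\Phi$. The last term is label smoothing, which absorbs the sampling error.

**Theorem 6 (Tightness).** *Fix a Beta Shapley value. Let $A$ be any polynomial-time learner on labeled points of $\ell$ bits, and let $\varepsilon,\delta\in(0,1)$ be rational. With probability at least $1-\delta$ over a seed drawn once, (3) is an $\varepsilon$-modification of $A$. On every dataset of $n$ points, its predictions and the exact values of all points are computable in time $\mathrm{poly}(n,\ell,|\mathcal Y|,1/\varepsilon,\log(1/\delta))$.*

This construction is no faster than Monte Carlo estimation. It shows that Shapley estimates on all datasets can be the exact values of a single nearby learner. By Theorem 5, this is impossible in general for Banzhaf estimates.

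## 5 Hardness of exact valuation for every accurate learner

We now let the modified learner make entirely different predictions and use polynomially more data. We ask only that it still learns.

### 5.1 Counting algorithms

A *counting algorithm* for a learner computes, exactly and in polynomial time, the sums
$$\Delta_{i,s}(D)=\sum_{S\subseteq D\setminus\{i\},\ |S|=s}\big(v(S\cup\{i\})-v(S)\big)$$
for all $D$, $i$, $s$ and test points. By interpolation, this is equivalent to computing $\beta_i^p(D)$ with $p$ as part of the input. The basic dynamic programs of [26, 28] are counting algorithms for $k$NN with discretized weights.

A learner *ignores repeats* if replacing a point by several consecutive copies never changes its output. Every learner that deduplicates its data has this property.

**Lemma 7.** *If a learner ignores repeats and its Banzhaf value or its Shapley value is tractable, then it has a counting algorithm.*

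### 5.2 Counting removes label noise

The total utility of the coalitions of size $m$ is a polynomial in the multiplicities of the points. A counting algorithm lets us evaluate it at *negative* multiplicities. Signed weights cancel label noise in expectation. On a single coalition they would cause variance exponential in $m$, but the exact average over all coalitions has small variance.

**Theorem 8 (Counting implies noise tolerance).** *Let $A$ be a binary learner with a counting algorithm. Let $\mathcal P$ be any distribution of labeled points, let $m\ge1$, and put $\theta(x)=\mathbb E_{S\sim\mathcal P^m}A(S,x)[+1]$. Suppose we receive $K\ge2m^2/\gamma^2$ independent samples from $\mathcal P$, with labels flipped independently with a known rational probability $(1-\gamma)/2$, where $0<\gamma\le1$. Then for any $x$ we can compute in polynomial time a number $V(x)$ with*
$$\mathbb E\,(V(x)-\theta(x))^2\le\frac{24m^2}{K\gamma^2}.$$

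A learner *learns parities* if, for every $s\in\mathbb F_2^d$, after training on $\mathrm{poly}(d)$ noise-free uniform examples it predicts a fresh label with probability at least $1/2+1/\mathrm{poly}(d)$. Gaussian elimination does so, as do suitable neural networks trained by SGD [2].

**Corollary 9.** *Unless LPN is solvable in time $\mathrm{poly}(d,1/\gamma)$ with advice, no learner that learns parities has a counting algorithm. If such a learner ignores repeats, then neither its Banzhaf value nor its Shapley value is tractable.*

## 6 Efficient computation of values for one-pass SGD

We end with a standard trained model that has a counting algorithm. The labels are now real. Starting from $\theta=0\in\mathbb R^d$, the learner visits the points of $S$ in order and updates
$$\theta\leftarrow\theta+\eta\,(y_i-\langle\theta,x_i\rangle)\,x_i.$$
It returns either the last iterate or the average of the $|S|+1$ iterates. The averaged version attains the statistical rate $O(d/n)$ under standard moment assumptions [3]. The utility is the negative mean squared error on $n_{\rm test}$ test points. The order of $D$ is fixed, for example by one initial shuffle, and the values depend on it.

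Consider the state $\mathbf s=(\theta,\sigma,\nu,1)$, where $\sigma$ is the sum of the iterates and $\nu$ is their number. It starts at $\mathbf s_0=(0,0,1,1)$. Point $i$ acts on it by a *linear* map $M_i$, which takes $O(d)$ operations to apply. Let $\mathbf s_S$ be the final state. Then
$$v(S)=-\omega(|S|)\,Q(S),\qquad Q(S)=\mathbf s_S^\top C\,\mathbf s_S.$$
For the last iterate, $Q$ is the test mean of $(\langle\theta,x\rangle-y)^2$ and $\omega=1$. For the average, $Q$ is the test mean of $(\langle\sigma,x\rangle-\nu y)^2$ and $\omega(s)=(s+1)^{-2}$. The matrix $C$ takes $O(n_{\rm test}d^2)$ operations to form.

Although there are exponentially many states, we need only their second moments. For a scalar $t$, define forward and backward tables
$$F_0=\mathbf s_0\mathbf s_0^\top,\qquad F_i=F_{i-1}+t\,M_iF_{i-1}M_i^\top,$$
$$B_{n+1}=C,\qquad B_i=B_{i+1}+t\,M_i^\top B_{i+1}M_i.$$

**Lemma 10.** *With $S$ ranging over the subsets of $D\setminus\{i\}$,*
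$$\sum_St^{|S|}Q(S)=\langle B_{i+1},F_{i-1}\rangle,\qquad\sum_St^{|S|}Q(S\cup\{i\})=\langle B_{i+1},M_iF_{i-1}M_i^\top\rangle .$$
*For one value of $t$, all $2n$ sums take $O(nd^2)$ operations.*

Different choices of $t$ give the following bounds.

**Theorem 11 (One-pass SGD).** *After $O(n_{\rm test}d^2)$ arithmetic operations of preprocessing:*

1. *All exact Banzhaf values for the last iterate take $O(nd^2)$ operations.*
2. *For either output and any semivalue with given coalition weights, all exact values take $O(n^2d^2)$ operations. Both learners have counting algorithms.*
3. *If $0<\eta\le1$ and all training and test points satisfy $\|x\|,|y|\le1$, then all Shapley values for the last iterate can be computed deterministically within error $\delta$ in $O(nd^2\log^2(n/\delta))$ operations, given the quadrature nodes.*

*For a kernel model with given kernel values, the same bounds hold with $n$ in place of $d$.*

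## 7 Related work

**Data valuation.** Exact algorithms for $k$NN begin with Jia et al. [11] and continue in [26, 28]. Lyu and Peng [17] recently gave algorithms for weighted classification and regression that are near-linear in $n$. Sarpe et al. [22] compute exact values for the members of a plurality-voting ensemble. Kwon et al. [14] derive formulas for linear regression, but for the distributional Shapley value. In-Run Data Shapley [27] values the steps of one training run, without retraining on coalitions. Theorem 11 concerns the original retraining game. Its forward and backward tables follow [23, 28], and its linear state resembles the weighted automata of [18]. Quadrature for Shapley values appears in [17, 20].

**Cooperative game theory.** The hardness results of [6, 17, 28] concern exactly specified games. Theorem 5 concerns every game in a neighborhood, and Corollary 9 every accurate learner. The potential is due to Hart and Mas-Colell [10]. Calvo and Santos [5] showed that a solution with a potential is the Shapley value of an auxiliary game, which is the algebra behind Theorem 6. Lemma 7 uses the substitution technique of Kara, Olteanu and Suciu [12].

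**Cryptography and learning theory.** The function $F$ has the Maiorana–McFarland form [19], and the use of $H$ is the isolation technique of Valiant and Vazirani [24]. The principle that a bounded total error cannot corrupt most of many small quantities also underlies the hardness of quantum sampling [1]. The signed weights in Theorem 8 are a randomized form of the unbiased estimators of Natarajan et al. [21]. That theorem parallels Kearns's result that statistical-query learners tolerate label noise [13].

## 8 Conclusion

Assuming one-way functions, no general modification of learners makes exact Banzhaf values tractable. For Shapley values, one exists when each owner holds one point, and none exists when owners may hold two. Counting algorithms face a further limit, since they imply tolerance to label noise. Within that limit they reach beyond $k$NN to linear and kernel models trained by one pass of SGD.

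Two questions remain open. The first is whether Theorem 5 holds for a standard learner, such as logistic regression or a decision tree. The second is whether the Banzhaf statement in Corollary 9 needs the assumption that the learner ignores repeats. By Theorem 6, the Shapley statement does.

## A Proofs

### A.1 Proof of Lemma 2

In this proof and the next, expectations and $L^2$ norms refer to $\mathrm{Bin}(a,p)$ in each coordinate unless stated otherwise. Put
$$\bar k=pa,\qquad R=aN^{-8},\qquad q=\lfloor\pi(1-p)a/M\rfloor,\qquad I=\{k:|k-\bar k|\le R\}.$$
Then $\bar k$ is a multiple of $2M$, and $a=\Theta(N^{38})$, $R=\Theta(N^{30})$, $q=\Theta(N^{20})$.

*Step 1: the counts are nearly uniform modulo $2M$.* If $j$ is not a multiple of $2M$, then $|\sin(\pi j/2M)|\ge1/M$, so
$$|\mathbb E\,e_j(k)|=\big(1-4p(1-p)\sin^2(\pi j/2M)\big)^{a/2}\le e^{-\Omega(N^2)}.$$
By Fourier inversion and independence,
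$$\mathbf k\bmod 2M\ \text{ has density }1\pm e^{-\Omega(N^2)}\text{ with respect to the uniform law on }\mathbb Z_{2M}^N.\tag{4}$$
The $e_{\mathbf j}$ are orthonormal under the uniform law. By (4), the map $(t_{\mathbf j})\mapsto\sum t_{\mathbf j}e_{\mathbf j}$ from $\ell^2$ to $L^2$ has norm at most $1+e^{-\Omega(N^2)}$. By duality,
$$\Big(\sum_{\mathbf j\in J^N}|\hat h(\mathbf j)|^2\Big)^{1/2}\le\big(1+e^{-\Omega(N^2)}\big)\|h\|_2.\tag{5}$$
The same holds in a single coordinate.

*Step 2: an analytic extension.* For $k\in I$ and $z\in\mathbb C$, define
$$\Lambda(z,k)=(1-p)^z\prod_{m=0}^{k-1}\Big(1+\frac z{a-m}\Big).$$
For an integer $z\ge-a$, this is the ratio of the probabilities of $k$ under $\mathrm{Bin}(a+z,p)$ and $\mathrm{Bin}(a,p)$. All denominators are $\Omega(a)$, and
$$\sum_{m<k}\frac1{a-m}=-\ln(1-p)+O(R/a).$$
So for $|z|\le4qN^3=O(N^{23})$,
$$\big|\ln|\Lambda(z,k)|\big|=O\big(|z|R/a+|z|^2/a\big)=O(N^{15}).\tag{6}$$

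Fix $\mathbf j\in J^N$, and define the entire function
$$G(z)=\mathbb E\Big[h(\mathbf k)\,\mathbf 1[\mathbf k\in I^N]\prod_{l=1}^N\Lambda(zj_l,k_l)\Big].$$
By (6), $|G(z)|\le e^{O(N^{16})}$ for $|z|\le4q$.

For $s\in\{0,\dots,q\}$, the number $G(s)$ equals $Z_p^h(a+sj_1,\dots,a+sj_N)$ with the outcomes outside $I^N$ omitted. Each of these binomials has at most $2a$ trials and mean within $R/2$ of $\bar k$. By Hoeffding's inequality, the omitted mass is at most $2Ne^{-R^2/(4a)}=e^{-\Omega(N^{22})}$. Thus the oracle gives $G(0),\dots,G(q)$ within this error.

*Step 3: extrapolation.* Let $G_q$ be the polynomial of degree at most $q$ that interpolates $G$ at $0,\dots,q$. Hermite's remainder formula gives
$$G(\mathrm iq)-G_q(\mathrm iq)=\frac1{2\pi\mathrm i}\oint_{|z|=4q}\frac{G(z)}{z-\mathrm iq}\prod_{s=0}^q\frac{\mathrm iq-s}{z-s}\,dz .$$
Its modulus is at most $\frac43(\sqrt2/3)^{q+1}e^{O(N^{16})}=e^{-\Omega(q)}$. The moduli of the Lagrange coefficients at $\mathrm iq$ sum to at most
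$$\sum_{s=0}^q\frac{(\sqrt2q)^q}{s!\,(q-s)!}=\frac{(2\sqrt2q)^q}{q!}\le8^q .$$
We therefore obtain $G(\mathrm iq)$ within $e^{-\Omega(q)}+8^qe^{-\Omega(N^{22})}=e^{-\Omega(q)}$.

Let $\xi_{\mathbf j}$ be this estimate divided by $\prod_l\Lambda(\mathrm iqj_l,\bar k)$, computed to polynomially many bits. Put
$$\psi_j(k)=\mathbf 1[k\in I]\,\frac{\Lambda(\mathrm iqj,k)}{\Lambda(\mathrm iqj,\bar k)}.$$
By (6), $\xi_{\mathbf j}$ is within $e^{-\Omega(q)}$ of $\mathbb E[h(\mathbf k)\prod_l\psi_{j_l}(k_l)]$. Since $|J|^N=e^{O(N\log N)}$, the squares of these errors sum to $e^{-\Omega(q)}$.

*Step 4: comparison with the characters.* We have $\psi_j(\bar k)=1=e_j(\bar k)$. For $k,k+1\in I$ we have $q/(a-k)=(\pi/M)(1+O(N^{-8}))$. As $|j|\le N^3$, it follows that
$$\frac{\psi_j(k+1)}{\psi_j(k)}=1+\frac{\mathrm iqj}{a-k}=\exp\Big(\frac{\mathrm i\pi j}M+O(N^{-23})\Big).$$
Hence $|\psi_j(k)-e_j(k)|\le e^{O(N^{-23})|k-\bar k|}-1$ on $I$.

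The variable $X=|k-\bar k|/\sqrt a$ satisfies $\Pr[X\ge t]\le2e^{-2t^2}$, and $\sqrt a=\Theta(N^{19})$. The last bound is thus at most $O(N^{-4})Xe^X$, where $Xe^X$ has $L^2$ norm $O(1)$. The mass outside $I$ is $e^{-\Omega(N^{22})}$. So $\|\psi_j-e_j\|_2=O(N^{-4})$.

Let $\Psi$ and $E$ map a function $\varphi\in L^2$ of one coordinate to $(\mathbb E[\varphi\psi_j])_{j\in J}$ and $(\mathbb E[\varphi e_j])_{j\in J}$, respectively. Step 1 gives $\|E\|\le1+e^{-\Omega(N^2)}$, and
$$\|\Psi-E\|\le\sqrt{|J|}\cdot O(N^{-4})=O(N^{-5/2}).$$
Replacing one tensor factor at a time gives $\|\Psi^{\otimes N}-E^{\otimes N}\|=O(N^{-3/2})$. Apply this to $h$, which has $\|h\|_2\le1$, and combine it with Step 3. ∎

### A.2 Proof of Lemma 3

*Step 1: isolating preimages.* Let $m(b)=|f^{-1}(f(b))|$. For some $r\in\{2,\dots,d+2\}$, at least a $1/(d+1)$ fraction of all $b$ satisfy $2^{r-2}\le m(b)<2^{r-1}$. For a uniform $H\in\mathbb F_2^{r\times d}$, each such $b$ is the only preimage of $g(b)$ with probability at least $1-m(b)2^{-r}\ge1/2$. Fix $H$ so that the set $U$ of those $b$ with both properties has density
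$$\rho=|U|/2^d\ge1/(2d+2)\ge1/N.$$

Given a challenge $f(b^*)$ with $b^*$ uniform, append $r$ uniform bits. For each $b\in U$, the result equals $g(b)$ with probability $m(b)2^{-d-r}\ge2^{-d}/4$. So it suffices to recover $b$ from $g(b)$, for uniform $b\in U$, with probability $\Omega(1/N)$.

*Step 2: a correlation.* Let $F_U(y,b)=F(y,b)\mathbf 1[b\in U]$. Its Fourier coefficients on $\{0,1\}^N$ are
$$\hat F_U(g(b),t)=2^{-d}(-1)^{t\cdot b}\qquad(b\in U,\ t\in\{0,1\}^d),$$
and zero elsewhere. Their squares sum to $\rho$. Put $u_U(\mathbf k)=F_U(\mathrm{bit}(k_1),\dots,\mathrm{bit}(k_N))$. Faithfulness holds pointwise, so (4) gives
$$\mathbb E[h\,u_U]\ge(1-o(1))\,c\rho.\tag{7}$$

On $\mathbb Z_{2M}$ we have $(-1)^{\mathrm{bit}(k)}=\sum_j\sigma_je_j(k)$, where $j$ ranges over the odd integers in $(-M,M]$ and
$$\sigma_j=\frac{2}{M(1-e^{-\mathrm i\pi j/M})},\qquad\frac1M\le|\sigma_j|\le\frac1{|j|}.$$
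Hence $\lambda=\sum_{j\in J\setminus\{0\}}|\sigma_j|^2$ lies in $[1-2N^{-3},1]$.

For $\mathbf j\in J^N$, let $\mathrm{supp}\,\mathbf j\in\{0,1\}^N$ mark its nonzero entries, and let $\sigma_{\mathbf j}=\prod_{l:j_l\ne0}\sigma_{j_l}$. Truncating the Fourier series of $u_U$ on $\mathbb Z_{2M}^N$ to $J^N$ gives
$$\tilde u=\sum_{\mathbf j\in J^N}\hat F_U(\mathrm{supp}\,\mathbf j)\,\sigma_{\mathbf j}\,e_{\mathbf j}.$$
Its coefficients have $\ell^2$ norm at most $\sqrt\rho$. By Parseval's identity and (4), with $|\chi|$ the Hamming weight,
$$\|u_U-\tilde u\|_2^2\le(1+o(1))\sum_{\chi\in\{0,1\}^N}\hat F_U(\chi)^2\big(1-\lambda^{|\chi|}\big)=O(\rho/N^2).$$

In (7), replace $u_U$ by $\tilde u$, and then replace each $\hat h(\mathbf j)$ by $\xi_{\mathbf j}$. By Cauchy–Schwarz and Lemma 2, the total change is $O(\sqrt\rho/N)$. This is $o(\rho)$ because $\rho\ge1/N$. Together with (5), we get
$$\mathrm{Re}\sum_{\mathbf j}\hat F_U(\mathrm{supp}\,\mathbf j)\,\sigma_{\mathbf j}\,\xi_{\mathbf j}\ge\frac{c\rho}2,\qquad\sum_{\mathbf j}|\xi_{\mathbf j}|^2\le2.\tag{8}$$

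*Step 3: a predictor.* Given $\chi\in\{0,1\}^N$, draw $\mathbf j\in J^N$ with support $\chi$ from the product distribution $\Pr(\mathbf j)=|\sigma_{\mathbf j}|^2/\lambda^{|\chi|}$. Use Lemma 2 to compute
$$X_\chi=\mathrm{Re}\big(\sigma_{\mathbf j}\xi_{\mathbf j}\big)/\Pr(\mathbf j).$$
With sums over the $\mathbf j$ of support $\chi$, we have $\mathbb EX_\chi=\mathrm{Re}\sum\sigma_{\mathbf j}\xi_{\mathbf j}$ and $\mathbb EX_\chi^2\le\sum|\xi_{\mathbf j}|^2$.

Let $b\in U$ and $t\in\{0,1\}^d$ be uniform, and put $Y=2^dX_{(g(b),t)}$. The $\rho\,2^{2d}$ pairs $(g(b),t)$ are distinct, so (8) gives
$$\mathbb E[Y(-1)^{t\cdot b}]\ge c/2,\qquad\mathbb EY^2\le2/\rho\le2N.$$
Clip $Y$ to $[-8N/c,8N/c]$. This changes the first expectation by at most $\mathbb EY^2\cdot c/(8N)\le c/4$. Now output a random sign whose mean is $c/(8N)$ times the clipped value. This sign is computed from $(g(b),t)$ alone, and it equals $(-1)^{t\cdot b}$ with probability at least $1/2+c^2/(64N)$. All multipliers are at most $2^{\mathrm{poly}(N)}$, so polynomially many bits of precision lose only $o(1/N)$.

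By averaging, the advantage is $\Omega(1/N)$ for an $\Omega(1/N)$ fraction of $b\in U$. For these $b$, the Goldreich–Levin list contains $b$ with probability at least $1/2$, and we recognize $b$ by evaluating $g$. ∎

### A.3 Proof of Lemma 4

Fix $\mathbf a\in\{0,\dots,2a\}^N$. Let $\varphi_p(k_0)=\mathbb E\,w(k_0,\mathbf k)$, where $k_l\sim\mathrm{Bin}(a_l,p)$. Let $\partial$ be the forward difference in $k_0$, and define the commuting operators
$$X=1+p\,\partial,\qquad Y=1+p\,(2\partial+\partial^2).$$

Take $m_1$ owners with one copy of $z^{(0)}$ and $m_2$ owners with two copies. Follow them by $a_l$ owners with one copy of $z^{(l)}$, for each $l\ge1$. The expectation of $w$ on a $p$-random coalition is $(X^{m_1}Y^{m_2}\varphi_p)(0)$. By Lemma 1, the oracle gives
$$\int\frac{(X^{m_1}Y^{m_2}\varphi_p)(0)-w(0,\mathbf 0)}{p}\,d\mu(p).$$

For $j=0,\dots,T$ we have the identity
$$(X-1)^{2j}(Y-2X+1)^{T-j}=p^{T+j}\,\partial^{2T}.$$
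The left side expands into $O(T^2)$ monomials $X^{m_1}Y^{m_2}$. Their integer coefficients do not depend on $p$, have $O(T)$ bits, and sum to zero. Moreover, $(\partial^{2T}\varphi_p)(0)=4^TZ^{\bar w}_p(\mathbf a)$. So we obtain
$$\int p^{T+j-1}Z_p^{\bar w}(\mathbf a)\,d\mu(p),\qquad j=0,\dots,T.$$

Now $Z_p^{\bar w}(\mathbf a)$ is a polynomial in $p$ of degree at most $\sum_la_l\le T$. These integrals give a linear system for its coefficients, with matrix $\big(\int p^{T-1+j+j'}d\mu\big)_{j,j'=0}^T$. The matrix is positive definite because $\mu$ has a density, and its entries are rationals of polynomial length. Solve the system and evaluate at $p=1/2$. ∎

### A.4 Proof of Theorem 6

Let $S$ have $s\ge1$ points. By Lemma 1, $\Phi(S,x)$ is a sum of $s$ semivalues. Each is the expectation of a difference of two probability vectors. Let $\hat\Phi(S,x)$ replace each expectation by an average over $K_s$ sampled coalitions. The sampled index sets depend only on $s$ and the seed. Set $\hat\Phi(\emptyset,x)=0$. The entries of both $\Phi$ and $\hat\Phi$ sum to zero.

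Put $\tau_s=\varepsilon/(|\mathcal Y|\,P(2s+2\alpha_1))$. By Hoeffding's inequality, a given entry of $\hat\Phi-\Phi$ exceeds $\tau_s$ in absolute value with probability at most $2s\exp(-K_s\tau_s^2/(2s^2))$. There are at most $2^{\ell(s+1)}$ triples $(S,x,y)$. So for a polynomial $K_s$, all entries at size $s$ are within $\tau_s$, except with probability $\delta2^{-s}$. With probability at least $1-\delta$, this holds for all sizes at once.

The polynomial $P$ has nonnegative coefficients and degree $\alpha_1$. Each application of $L$ removes at most one point, and multiplies a uniform bound by at most $2s$. The $\tau_s$ are nonincreasing, so every entry of $P(L)(\hat\Phi-\Phi)(S,x)$ has absolute value at most
$$P(2s)\,\tau_{\max(s-\alpha_1,0)}\le\varepsilon/|\mathcal Y|.$$
These entries sum to zero. Since $P(L)\Phi(S,x)=A(S,x)-A(\emptyset,x)$, equation (3) becomes
$$A'(S,x)=(1-\varepsilon)A(S,x)+\varepsilon\,\nu_{S,x}$$
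for a probability vector $\nu_{S,x}$. Thus $A'$ is an $\varepsilon$-modification.

A prediction needs $O(n^{\alpha_1})$ evaluations of $\hat\Phi$. The potential of $A'$ is $(1-\varepsilon)\hat\Phi$, so by Lemma 1 the exact value of point $i$ is
$$(1-\varepsilon)\big(\hat\Phi(D,x)-\hat\Phi(D\setminus\{i\},x)\big)[y].\qquad∎$$

### A.5 Proof of Lemma 7

Write $\beta_i^p(D)=\sum_{j=0}^{n-1}c_j(1-p)^j$. Replace every point other than $i$ by $t$ consecutive copies. The learner ignores repeats, so this replaces $1-p$ by $(1-p)^t$. The Banzhaf and Shapley values of $i$ become, respectively,
$$\sum_jc_j2^{-tj}\qquad\text{and}\qquad\frac1t\sum_j\frac{c_j}{j+1/t}.$$
For $t=1,\dots,n$, these form a nonsingular Vandermonde system and a nonsingular Cauchy system. Either one determines the $c_j$. The identity $\beta_i^p(D)=\sum_s\Delta_{i,s}(D)\,p^s(1-p)^{n-1-s}$ then determines the $\Delta_{i,s}(D)$. ∎

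### A.6 Proofs of Theorem 8 and Corollary 9

*Signed samples.* Let $\eta=(1-\gamma)/2$. For each noisy sample, independently with probability $\eta$, flip its label again and give it weight $w_i=-1/\gamma$. Otherwise keep its label and give it weight $w_i=1/\gamma$. Call the resulting point $z_i$. Given the clean point, the expected weight on the true label is $((1-\eta)^2-\eta^2)/\gamma=1$. On the wrong label it is $(\eta(1-\eta)-(1-\eta)\eta)/\gamma=0$. So for every bounded $\varphi$,
$$\mathbb E[w_i\varphi(z_i)]=\mathbb E_{z\sim\mathcal P}\,\varphi(z).\tag{9}$$

*The estimator.* Take the test point $(x,+1)$. For $I\in[K]^m$, let $v(I)$ be the utility of the list $z_{I_1},\dots,z_{I_m}$ sorted by index. Define
$$V=K^{-m}\sum_{I\in[K]^m}w_{I_1}\cdots w_{I_m}\,v(I).$$

To compute it, let $W_s(D)$ be the total utility of the coalitions of size $s$. The counting algorithm gives these totals through $W_0=v(\emptyset)$ and
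$$W_s(D_{\le i})=W_s(D_{\le i-1})+W_{s-1}(D_{\le i-1})+\Delta_{i,s-1}(D_{\le i}).$$
Form a dataset with $t_i$ consecutive copies of $z_i$, where $t_i=t_+$ if $w_i>0$ and $t_i=t_-$ otherwise. For this dataset,
$$W_m=\sum_{k_1+\dots+k_K=m}v(k_1,\dots,k_K)\prod_i\binom{t_i}{k_i},$$
where $v(k_1,\dots,k_K)$ is the utility of the list with $k_i$ copies of $z_i$. This is a polynomial in $(t_+,t_-)$ of total degree at most $m$, and we interpolate it on $\{0,\dots,m\}^2$. Its homogeneous part of degree $m$ is $\sum v(k_1,\dots,k_K)\prod_it_i^{k_i}/k_i!$. At $t_\pm=\pm1/(\gamma K)$, this part equals $V/m!$.

*The error.* Both $V$ and $V^2$ are averages over index tuples, of lengths $m$ and $2m$. Each term is a product of weights times a function with values in $[0,1]$. Let $\rho$ be the number of positions in a tuple that repeat an earlier index.

If $\rho=0$, then (9) and independence show that the term has expectation $\theta$ in $V$, and $\theta^2$ in $V^2$. In general, the repeated indices occupy at most $2\rho$ positions. Condition on those samples and apply (9) to the others. This shows that the expectation of the term has modulus at most $\gamma^{-2\rho}$.

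Let $\kappa=2m^2/(K\gamma^2)\le1$. In a uniform tuple, position $l+1$ is a repeat with conditional probability at most $l/K$. Hence
$$\Pr[\rho>0]\le\kappa,\qquad\mathbb E\,\gamma^{-2\rho}\le\prod_{l<2m}\Big(1+\frac l{K\gamma^2}\Big)\le e^\kappa.$$
The tuples with $\rho>0$ therefore contribute at most $e^\kappa-1+\kappa\le3\kappa$. So $|\mathbb EV-\theta|\le4\kappa$ and $|\mathbb EV^2-\theta^2|\le4\kappa$. It follows that $\mathbb E(V-\theta)^2\le12\kappa$, which proves Theorem 8.

*The corollary.* Suppose $A$ has a counting algorithm and learns parities with advantage $\tau$ from $m$ examples. Take $K=O(m^2/(\gamma\tau)^2)$ LPN examples, so that $\mathbb E|V(x)-\theta(x)|\le\tau/2$ for every $x$. Predict $+1$ with probability $V(x)$, clipped to $[0,1]$.

On uniform $x$, this predictor has expected advantage at least $\tau/2$ for $(-1)^{s\cdot x}$. So with probability at least $\tau/2$ over the signed samples, its advantage is at least $\tau/4$. It can be queried at any $x$, and the Goldreich–Levin theorem then lists $s$ with probability at least $1/2$. Repeat $O(1/\tau)$ times and test the candidates on fresh noisy examples. This solves LPN in time $\mathrm{poly}(d,1/\gamma)$. The second claim follows from Lemma 7. ∎

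### A.7 Proofs of Lemma 10 and Theorem 11

Let $M_S$ be the product of the $M_i$ with $i\in S$, with later points on the left. By induction,
$$F_i=\sum_{S\subseteq\{1,\dots,i\}}t^{|S|}M_S\mathbf s_0\mathbf s_0^\top M_S^\top,\qquad B_i=\sum_{S\subseteq\{i,\dots,n\}}t^{|S|}M_S^\top CM_S.$$
Splitting a coalition into its parts before and after $i$ gives both identities of Lemma 10. Each table update applies $M_i$ or $M_i^\top$ to $O(d)$ vectors, at cost $O(d^2)$.

*Part 1.* Set $t=1$. Subtract the second sum in Lemma 10 from the first, and divide by $2^{n-1}$.

*Part 2.* The two sums are polynomials in $t$ of degree less than $n$. Evaluate them at $t=1,\dots,n$, in $O(n^2d^2)$ operations. A semivalue is a linear combination of their coefficients, with weights that do not depend on $i$. Solving two Vandermonde systems, in $O(n^2)$ operations, rewrites it as a linear combination of the evaluations. Interpolating instead gives every $\Delta_{i,s}$. On rational input all numbers have polynomial length, since each table update is linear with short coefficients.

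*Part 3.* Let $G_i=\mathrm{Id}-\eta x_ix_i^\top$ and $b_i=\eta y_ix_i$. Then $G_i$ is symmetric with spectrum in $[0,1]$, and $\|b_i\|\le1$. If point $i$ is included with probability $p_i$, the mean $\mathbf m$ and second moment $\Sigma$ of $\theta$ evolve by
$$\mathbf m'=(1-p_i)\mathbf m+p_iG_i\mathbf m+p_ib_i,$$
$$\Sigma'=(1-p_i)\Sigma+p_iG_i\Sigma G_i+p_i\big(G_i\mathbf mb_i^\top+b_i\mathbf m^\top G_i+b_ib_i^\top\big).$$

Extend these recurrences to complex $p_i$ with $|1-p_i|\le1$. The maps $\mathbf m\mapsto(1-p_i)\mathbf m+p_iG_i\mathbf m$ and $\Sigma\mapsto(1-p_i)\Sigma+p_iG_i\Sigma G_i$ are normal. Their eigenvalues have the form $1-p_i\lambda$ with $\lambda\in[0,1]$, so both maps are contractions. Hence $\|\mathbf m\|=O(n)$ and $\|\Sigma\|_F=O(n^2)$. The value $\beta_i^p$ is the difference between the expected utilities at $p_i=1$ and $p_i=0$, with all other probabilities equal to $p$. So $|\beta_i^p|=O(n^2)$ on the disc $|1-p|\le1$.

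For $h\le1/2$, this disc contains the disc with center and radius $3h/2$. By Cauchy's estimate, $\beta_i^p$ is within $O(n^29^{-r})$ of a polynomial of degree $2r-1$ on $[h,2h]$. The Gauss–Legendre rule with $r$ nodes has positive weights and integrates that polynomial exactly. Its error on the interval is therefore $O(hn^29^{-r})$.

Use this rule with $r=O(\log(n/\delta))$ on $O(\log(n/\delta))$ dyadic intervals, and drop the remaining interval of length $O(\delta/n^2)$ next to $0$. This gives $\int_0^1\beta_i^p\,dp$ within $\delta$. Each node costs one application of Lemma 10, with $t=p/(1-p)$.

*Kernels.* Write $\theta=\sum_j\alpha_jx_j$ and keep $\alpha\in\mathbb R^n$ in the state in place of $\theta$. Point $i$ adds $\eta(y_i-\sum_j\alpha_j\langle x_j,x_i\rangle)$ to $\alpha_i$. This is again a linear map on the state, and it takes $O(n)$ operations to apply. The game is unchanged, so the error bound of Part 3 still holds. ∎
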